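# Differentially Private Release of the Gini Index and Other Survey Statistics after Weighting, Imputation, and Trimming

Claude

*Autonomous unpublished manuscript*

## Abstract

Published Gini indices usually come from survey data that have been reweighted, imputed, and trimmed. These steps are fitted to the confidential sample, so one record can change the contribution of every other record. We give a mechanism with pure differential privacy that covers any fixed number of such steps, provided each fit solves monotone estimating equations with bounded Lipschitz terms. It adds Laplace noise to the value of one convex program, which can be approximated in polynomial time. Privacy holds for all samples. Accuracy requires that the observed sample have fitted coefficients in a public range, satisfy an overlap condition, and, for the faster rates, have bounded linearization coefficients. For the Gini index we also need an income cap and a public lower bound on mean income. Under these conditions, with base weights of order $1/n$ and smooth steps, the program returns the confidential estimate exactly and the noise has scale $O(1/(n\epsilon))$. This holds for any number of fitted parameters and any cell sizes. Steps of Hölder smoothness $s\in[1,2]$ give error $O((n\epsilon)^{-s/2})$. Hard trimming gives $O((n\epsilon)^{-2/3})$ when the weights are not heaped at the threshold. We prove that each rate is optimal in the worst case.

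*Keywords:* calibration; confidentiality; Lipschitz extension; missing data; survey weights.

## 1 Introduction

Official measures of income inequality are seldom computed from raw responses. An agency typically adjusts the design weights for nonresponse, imputes missing incomes, calibrates to known population totals, and trims large weights. The Gini index that it wants to publish is the one computed after all of this processing.

Lan and Reiter (2025) show how to release the Gini index with differential privacy (DP) for complete, unweighted data. They use smooth sensitivity (Nissim et al., 2007). For $n$ incomes in $[0,U]$ with mean $\bar x$, their noise scale is of order $U/(n\bar x\epsilon)$ in large samples. Li and Reiter (2026) consider generalized entropy indices. Lan and Reiter close by noting that effective methods are lacking for weights adjusted by nonresponse or calibration. Drechsler and Bailie (2024) likewise list weight adjustment and imputation among the main obstacles to using DP in surveys. This leads to our question: how accurately can an agency release the estimate produced by its whole processing pipeline?

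We answer this question for pipelines built from monotone estimating equations. Suppose the base weights are $O(1/n)$ and the observed sample satisfies the conditions in Section 2.4. Then the optimal worst-case error is determined by the smoothness of the processing steps.

| Processing steps | Optimal order of error |
|---|---|
| Smooth, such as logistic response models, raking, and smooth fractional imputation | $(n\epsilon)^{-1}$ |
| Hölder smoothness $s\in(1,2)$ | $(n\epsilon)^{-s/2}$ |
| Hard trimming, without heaping at the threshold | $(n\epsilon)^{-2/3}$ |
| Hard trimming in general | $(n\epsilon)^{-1/2}$ |

The constants depend on the number of stages and on the bounds in our conditions. They do not depend on the number of parameters or on the smallest cell size. In the smooth case the release is the agency's own estimate plus Laplace noise. For the Gini index, this noise has the order that Lan and Reiter obtain with no processing, with a public lower bound in place of $\bar x$.

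Earlier work addresses individual steps. Seeman et al. (2024) shrink given survey weights, and Clifton et al. (2023) randomize post-stratification. Both change the estimator. Das et al. (2022) show that imputation can multiply sensitivity by the number of imputed values. For a single M-estimator, Chaudhuri and Hsu (2012) and Avella-Medina (2021) relate private error to the influence function. The closest general result we know is due to Asi et al. (2025). They release one coordinate of a smooth M-estimator under approximate DP, with noise near its local sensitivity. They need the smallest eigenvalue of the Hessian to be large relative to one record's contribution, which rules out very small cells. We assume nothing about neighboring samples, where the estimate need not even exist.

Our mechanism combines several known ideas. Replacing a statistic by a Lipschitz extension comes from Blocki et al. (2013) and Kasiviswanathan et al. (2013). We build the extension from a moment relaxation in the style of Lasserre (2001) and Raghavendra (2008). Semidefinite relaxations are used as private scores by Hopkins et al. (2022). The first-order cancellation in our proof is the one behind survey linearization (Deville, 1999) and orthogonal scores (Chernozhukov et al., 2018). Related Lagrangian bounds appear in policy evaluation (Jiang and Huang, 2020). The new step is to show that a penalty of bounded size makes the relaxation exact for an entire pipeline.

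Section 2 sets out the model, and Section 3 gives the algorithms. Section 4 proves privacy and accuracy. Section 5 proves the lower bounds, and Section 6 discusses limitations.

## 2 Background

Let $Z=(z_1,\dots,z_n)$ be the sample, including nonrespondents. Record $i$ carries a base weight $d_i=d(z_i)\in(0,\bar d]$, which is its design weight divided by the population size. The bound $\bar d$ is public.

### 2.1 Gini Index

Consider an income distribution on $[0,U]$ with survival function $S(u)=\Pr(Y>u)$ and mean $\mu=\int_0^U S>0$. For independent draws $Y$ and $Y'$, its Gini index is (Dorfman, 1979)

$$
g=\frac{E|Y-Y'|}{2\mu}=1-\frac{\int_0^U S^2}{\int_0^U S}. \tag{1}
$$

We apply (1) to the weighted and imputed sample distribution.

### 2.2 Differential Privacy

Two samples are neighbors if one results from the other by adding, deleting, or replacing a record. A mechanism $\mathcal M$ is $\epsilon$-DP if $\Pr(\mathcal M(Z)\in E)\le e^\epsilon\Pr(\mathcal M(Z')\in E)$ for all neighbors and all events $E$. If a function changes by at most $\Delta$ between neighbors, then adding Laplace noise of scale $\Delta/\epsilon$ to it is $\epsilon$-DP (Dwork et al., 2006).

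### 2.3 Survey Processing

A *pipeline* has $J$ stages. Stage $j$ has covariates $a_j(z)\in\mathbb R^{p_j}$ with $\|a_j(z)\|_1\le1$, a target $t_j\in\mathbb R^{p_j}$, and coefficients $\lambda_j\in\mathbb R^{p_j}$. Write $a_{ij}=a_j(z_i)$. The linear predictors of record $i$ are $v_i=(v_{i1},\dots,v_{iJ})$, where $v_{ij}=a_{ij}^\top\lambda_j$. The coefficients solve

$$
\sum_i d_i\,a_{ij}\,e_{ij}(v_i)=t_j,\qquad j=1,\dots,J. \tag{2}
$$

Here $e_{ij}(v)=e_j(z_i,v)$ is a real function of the first $j$ coordinates of $v$. We mark the solution with a star.

Record $i$ then contributes an element $\rho_i(v_i^*)=\rho(z_i,v_i^*)$ of a normed space $V$. The confidential estimate is

$$
f(Z)=T\Big(\sum_i d_i\,\rho_i(v_i^*)\Big). \tag{3}
$$

For a mean, $V=\mathbb R$ and $T$ is the identity. Section 4.4 treats the Gini index. The targets and the functions $a_j,e_j,\rho,T$ are public.

We make the following assumption throughout.

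**Assumption A.** The function $T$ is convex and 1-Lipschitz. There is a $\kappa\ge1$ such that, for every possible record $z$, the functions $e_j(z,\cdot)$ and $\rho(z,\cdot)$ on $[-1,1]^J$ are bounded in norm by $\kappa$ and are $\kappa$-Lipschitz for $\|\cdot\|_1$. Each $e_j(z,\cdot)$ is nondecreasing in its $j$th coordinate.

Let $c_{ij}\ge0$ be the infimum of the difference quotients of $e_{ij}$ in that coordinate.

The pipeline has *smoothness* $s\in(1,2]$ if every function $q$ among the $e_j(z,\cdot)$ and $\rho(z,\cdot)$ is differentiable and satisfies

$$
\|q(v')-q(v)-Dq(v)(v'-v)\|\le\kappa\|v'-v\|_1^s. \tag{4}
$$

Smoothness 1 means Assumption A alone.

Common processing steps have this form. Below, $\omega$ is the product of a record's earlier adjustment factors. The public constant $R$ sets the range of a predictor.

- **Nonresponse adjustment.** With response indicator $r$, take $e_j=\operatorname{expit}(Rv_j)-r$ and $t_j=0$. The new factor is $r/\operatorname{expit}(Rv_j)$. Nonrespondents have zero covariates at later stages.
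- **Calibration** (Deville and Särndal, 1992). For raking or post-stratification, take $e_j=\omega\exp(Rv_j)$, with $t_j$ the known totals. The new factor is $\exp(Rv_j)$. For regression weights, use $1+Rv_j$ with $R<1$.
- **Imputation.** Let $o$ indicate that the income $y$ is reported. Take $e_j=o\,\omega\{b(Rv_j)-y/U\}$ and $t_j=0$, where $b$ is smooth with positive derivative.
- **Hard trimming.** Replace $\omega$ by $\min\{\omega,\bar\omega(z)\}$ for a threshold $\bar\omega(z)\ge1$. This needs no equation, but it introduces a kink.

With several categorical predictors, $a_j(z)$ is the vector of category indicators divided by the number of predictors. The number of categories does not affect $\kappa$.

### 2.4 Conditions on the Observed Sample

The following conditions are used only for accuracy.

**(R1) Range.** Equations (2) have a solution with $\|\lambda_j^*\|_\infty\le1$ for every $j$, and $\sum_i d_i\le2$.

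**(R2) Overlap.** For some $\Gamma\ge1$ and every $j$,

$$
\sum_i d_i\,a_{ij}a_{ij}^\top\preceq\Gamma\sum_i d_i\,c_{ij}\,a_{ij}a_{ij}^\top .
$$

Condition (R2) is automatic for the weighting stages above, since $c_{ij}$ is bounded below whenever $a_{ij}\ne0$. For imputation within classes, it bounds the weighted response rate of each nonempty class from below. A class may have a single respondent.

Next, let $\psi$ be a subgradient of $T$ at the argument in (3). It is a linear functional of norm at most one. For vectors $\beta_j\in\mathbb R^{p_j}$, define

$$
\varphi_i(v)=\psi(\rho_i(v))-\sum_j(a_{ij}^\top\beta_j)\,e_{ij}(v). \tag{5}
$$

**(R3) Bounded linearization.** The functions $e_{ij}$ and $\rho_i$ are differentiable at $v_i^*$. For some subgradient $\psi$, there are vectors with $\|\beta_j\|_\infty\le B$ such that

$$
\sum_i d_i\,\partial_j\varphi_i(v_i^*)\,a_{ij}=0,\qquad j=1,\dots,J. \tag{6}
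$$

Equations (6) are weighted least squares equations, solved from the last stage to the first. They are the regressions used in linearization variance estimation, and $\varphi_i(v_i^*)$ is the usual linearized variable. Proposition 4.5 gives a case where (R3) is automatic.

The last condition concerns kinks. Let $\xi_i$ be the supremum of the radii $r$ for which all functions of record $i$ satisfy (4) with $s=2$ and $v=v_i^*$ whenever $\|v'-v_i^*\|_1\le r$.

**(R4) No heaping.** For some $H$ and all $u>0$, we have $\sum_{i:\,\xi_i\le u}d_i\le Hu$.

## 3 Algorithms

We replace the coefficients of stage $j$ by a vector $m_j$ and a symmetric matrix $\Sigma_j$. These play the roles of first and second moments, and they satisfy

$$
\Sigma_j\succeq m_jm_j^\top,\qquad \operatorname{diag}(\Sigma_j)\le1. \tag{7}
$$

We replace the predictors of record $i$ by a probability distribution $\pi_i$ on $[-1,1]^J$. Writing $E_i$ for expectation under $\pi_i$, we require

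$$
E_i[v_j]=a_{ij}^\top m_j,\qquad E_i[v_j^2]=a_{ij}^\top\Sigma_ja_{ij}. \tag{8}
$$

Each stage has two residuals,

$$
R_j=\sum_i d_i\,a_{ij}E_i[e_{ij}(v)]-t_j,\qquad
r_j=\sum_i d_i\,E_i[v_je_{ij}(v)]-t_j^\top m_j .
$$

The first relaxes (2). The second relaxes the inner product of (2) with $\lambda_j$. Let $P_j=\|R_j\|_1+|r_j|$ and $P=\sum_jP_j$. For $M\ge0$, define

$$
F_M(Z)=\inf\Big\{T\Big(\sum_i d_iE_i[\rho_i(v)]\Big)+MP\ :\ (7)\text{ and }(8)\text{ hold}\Big\}. \tag{9}
$$

The constraints are convex, and the residuals and the argument of $T$ are affine in the variables. Thus (9) is a convex program for every sample, even when (2) has no solution. Set

$$
\Delta_M=2\kappa\bar d\,(1+2JM).
$$

> **Algorithm 1: Release with a fixed penalty.**
> Input: $Z$, $\epsilon$, and a public $M$.
> 1. Compute $F_M(Z)$.
> 2. Return $\tilde f=F_M(Z)+\mathrm{Laplace}(\Delta_M/\epsilon)$.

To illustrate, consider mean imputation in one class, with incomes in $[0,1]$ and $d_i=1/n$. Take $a=1$, $t=0$, $e=o(v-y)$, and $\rho=oy+(1-o)v$, so that $\kappa=2$. The estimate is the respondent mean $\bar y$. Its global sensitivity is 1, because there may be only one respondent.

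If a fraction $q>0$ responds, the objective in (9) is at least

$$
\bar y+(1-q)(m-\bar y)+Mq|m-\bar y|,
$$

and it equals $\bar y$ at $m=\bar y$, $\Sigma=\bar y^2$. Hence $F_1=\bar y$ whenever at least half of the sample responds, while $\Delta_1=12/n$.

An agency may not know a suitable $M$. It can choose one with the generalized exponential mechanism of Raskhodnikova and Smith (2016). Given $\ell$ scores $q_l$ with sensitivities $\Delta_l$, that mechanism is $\epsilon$-DP. With probability at least $1-\alpha$, it selects an index whose score is at most $\min_l\{q_l+4\Delta_l\log(\ell/\alpha)/\epsilon\}$.

> **Algorithm 2: Release with a privately chosen penalty.**
> Input: $Z$, $\epsilon$, a public integer $\ell$, and $\alpha\in(0,1)$.
> 1. For $M\in\{1,2,4,\dots,2^{\ell-1}\}$, compute $q_M=-F_M(Z)+2\Delta_M\log(2/\alpha)/\epsilon$.
> 2. Select $\hat M$ by the generalized exponential mechanism with parameters $\epsilon/2$ and $\alpha/2$.
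> 3. Run Algorithm 1 with $\hat M$ and $\epsilon/2$.

## 4 Analysis

We first bound the sensitivity of $F_M$. We then show that the penalty controls the squared distance between relaxed and fitted predictors. After the first-order terms cancel, this squared distance bounds what the relaxation can gain.

### 4.1 Global Sensitivity

**Lemma 4.1.** For all neighbors, $|F_M(Z)-F_M(Z')|\le\Delta_M$. If (R1) holds, then $F_M(Z)\le f(Z)$.

*Proof.* Under (7), every entry of $\Sigma_j$ lies in $[-1,1]$. Therefore $(a^\top m_j)^2\le a^\top\Sigma_ja\le1$ whenever $\|a\|_1\le1$. A distribution on $[-1,1]$ with these two moments exists: mix the point mass at $a^\top m_j$ with the distribution on $\{-1,1\}$ that has the same mean. Taking products over $j$ shows that (8) can be met for every possible record.

Suppose $Z'$ adds a record to $Z$. Every feasible point for $Z$ then extends to one for $Z'$, and every feasible point for $Z'$ restricts to one for $Z$. The extra record changes the argument of $T$ by at most $\kappa\bar d$ in norm. It changes each $\|R_j\|_1$ and each $|r_j|$ by at most $\kappa\bar d$. The two infima thus differ by at most $\Delta_M/2$. A replacement is one deletion and one addition.

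Under (R1), take $m_j=\lambda_j^*$ and $\Sigma_j=\lambda_j^*\lambda_j^{*\top}$, and let $\pi_i$ be the point mass at $v_i^*$. Then $R_j=0$ and $r_j=\lambda_j^{*\top}R_j=0$, so the objective equals $f(Z)$. ∎

Algorithm 1 is therefore $\epsilon$-DP, and so is Algorithm 2 by composition.

### 4.2 Control of the Predictors

Within an expectation $E_i$, write $\delta=v-v_i^*$. Let

$$
K=J\Gamma(1+\Gamma\kappa)^{2J-2}.
$$

**Lemma 4.2.** Under (R1) and (R2), every feasible point of (9) satisfies

$$
\sum_i d_iE_i\|\delta\|_1^2\le KP.
$$

*Proof.* By (2) and (8),

$$
t_j^\top(m_j-\lambda_j^*)=\sum_id_i\,e_{ij}(v_i^*)E_i[\delta_j].
$$

Since $\|\lambda_j^*\|_\infty\le1$, it follows that

$$
P_j\ge r_j-\lambda_j^{*\top}R_j=\sum_i d_iE_i\big[\delta_j\{e_{ij}(v)-e_{ij}(v_i^*)\}\big]. \tag{10}
$$

Change the $j$th coordinate first and the earlier coordinates afterward. This gives

$$
\delta_j\{e_{ij}(v)-e_{ij}(v_i^*)\}\ge c_{ij}\delta_j^2-\kappa|\delta_j|\sum_{l<j}|\delta_l|. \tag{11}
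$$

Define $\sigma_j^2=\sum_id_iE_i[\delta_j^2]$. By (8), $E_i[\delta_j^2]=a_{ij}^\top C_ja_{ij}$, where

$$
C_j=\Sigma_j-m_jm_j^\top+(m_j-\lambda_j^*)(m_j-\lambda_j^*)^\top\succeq0.
$$

Taking the trace of (R2) against $C_j$ gives $\sum_id_ic_{ij}E_i[\delta_j^2]\ge\sigma_j^2/\Gamma$. We combine this with (10), (11), and the Cauchy–Schwarz inequality to obtain

$$
\sigma_j^2\le\Gamma P_j+\Gamma\kappa\,\sigma_j\sum_{l<j}\sigma_l .
$$

Hence $\sigma_j\le\sqrt{\Gamma P_j}+\Gamma\kappa\sum_{l<j}\sigma_l$. Induction on the partial sums yields

$$
\sum_j\sigma_j\le(1+\Gamma\kappa)^{J-1}\sum_j\sqrt{\Gamma P_j}\le\sqrt{KP}.
$$

Finally, Minkowski's inequality gives $\sum_id_iE_i\|\delta\|_1^2\le(\sum_j\sigma_j)^2$. ∎

The case $P=0$ shows that all solutions in (R1) have the same predictors. Thus $f(Z)$ is well defined even if the covariates are collinear.

### 4.3 Accuracy

**Lemma 4.3.** Assume (R1) and (R2). Define $\varphi_i$ by (5), using any vectors with $\|\beta_j\|_\infty\le B$. Suppose there are $\gamma_i\in\mathbb R^J$ and $L,b_i\ge0$ such that $\sum_id_i\gamma_{ij}a_{ij}=0$ for every $j$ and

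$$
\varphi_i(v)-\varphi_i(v_i^*)\ge\gamma_i^\top(v-v_i^*)-L\|v-v_i^*\|_1^2-b_i \tag{12}
$$

for every $i$ and every $v\in[-1,1]^J$. Then, for $M\ge B+KL$,

$$
f(Z)-\sum_id_ib_i\le F_M(Z)\le f(Z).
$$

*Proof.* The upper bound is in Lemma 4.1. For the lower bound, fix a feasible point. By (2), $R_j=\sum_id_ia_{ij}E_i[e_{ij}(v)-e_{ij}(v_i^*)]$. The subgradient inequality therefore gives

$$
T\Big(\sum_id_iE_i\rho_i\Big)-f(Z)\ \ge\ \sum_id_iE_i[\varphi_i(v)-\varphi_i(v_i^*)]+\sum_j\beta_j^\top R_j .
$$

The last sum is at least $-BP$. Now apply (12). Its linear terms cancel, because

$$
\sum_id_i\gamma_{ij}E_i[\delta_j]=\Big(\sum_id_i\gamma_{ij}a_{ij}\Big)^\top(m_j-\lambda_j^*)=0.
$$

By Lemma 4.2, the quadratic terms contribute at least $-KLP$. The objective in (9) is thus at least $f(Z)-\sum_id_ib_i+(M-B-KL)P$. ∎

We can now state the main result. Write $\theta=\bar d/\epsilon$ and $A=\kappa(1+JB)$.

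**Theorem 4.4.** Let the pipeline satisfy Assumption A. Then Algorithm 1 is $\epsilon$-DP for every public $M$. Suppose also that $\theta\le1$ and that $Z$ satisfies (R1) and (R2). The following hold with a constant $C$ depending only on $J$, $\kappa$, and $\Gamma$.

1. If the pipeline has smoothness 2 and (R3) holds, then $F_M(Z)=f(Z)$ for all $M\ge B+KA$. At $M=B+KA$, the error $\tilde f-f(Z)$ is exactly Laplace, with scale at most $C(1+B)\theta$.
2. If the pipeline has smoothness $s\in(1,2)$ and (R3) holds, then $M=B+KA\theta^{s/2-1}$ gives $E|\tilde f-f(Z)|\le C(1+B)\theta^{s/2}$.
3. If (R3) and (R4) hold, then $M=B+KA\theta^{-1/3}$ gives $E|\tilde f-f(Z)|\le C(1+B)(1+H)\theta^{2/3}$.
4. With no further conditions, $M=K\kappa\theta^{-1/2}$ gives $E|\tilde f-f(Z)|\le C\theta^{1/2}$.

*Proof.* Privacy follows from Lemma 4.1, which also gives

$$
E|\tilde f-f(Z)|\le f(Z)-F_M(Z)+2\kappa(1+2JM)\theta. \tag{13}
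$$

For parts 1 to 3, take $\beta_j$ from (R3) and $\gamma_i=\nabla\varphi_i(v_i^*)$. Then (6) is the linear condition in Lemma 4.3. Since $|a_{ij}^\top\beta_j|\le B$, the function $\varphi_i$ is $A$-Lipschitz. It also inherits (4), with $A$ in place of $\kappa$. Write $x=\|v-v_i^*\|_1$.

*Part 1.* Inequality (12) holds with $L=A$ and $b_i=0$.

*Part 2.* For every $h>0$ we have $x^s\le h^{s-2}x^2+h^s$. Thus (12) holds with $L=Ah^{s-2}$ and $b_i=Ah^s$. Take $h=\theta^{1/2}$.

*Part 3.* Take $h=\theta^{1/3}\le1$ and $L=A/h$. The Taylor remainder of $\varphi_i$ has absolute value at most $Ax^2$ when $x<\xi_i$, and at most $2Ax$ always. If $\xi_i>2h$, it is therefore at most $Lx^2$ for all $x$, and we take $b_i=0$. Otherwise we use $2Ax\le Lx^2+Ah$ and take $b_i=Ah$. By (R4), $\sum_id_ib_i\le2HAh^2$.

*Part 4.* Take $\beta_j=0$, $\gamma_i=0$, and $h=\theta^{1/2}$. Now $\varphi_i$ is $\kappa$-Lipschitz, so (12) holds with $L=\kappa/h$ and $b_i=\kappa h$.

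In each case the claim follows from Lemma 4.3, inequality (13), and $\sum_id_i\le2$. ∎

Many pipelines use only weighting classes, imputation classes, and post-strata. The partitions used at different stages may cross arbitrarily.

**Proposition 4.5.** Suppose each $a_j(z)$ is zero or a standard basis vector. If (R1) and (R2) hold and the record functions are differentiable at $v_i^*$, then (R3) holds with $B=(1+\Gamma\kappa)^J$.

*Proof.* Equation (6) splits into one scalar equation per class. Set the coefficients of empty classes to zero. In a class with total base weight $D>0$, the unknown is multiplied by $\sum d_i\partial_je_{ij}$, which is at least $D/\Gamma$ by (R2). The other terms total at most $D\kappa(1+\sum_{l>j}\|\beta_l\|_\infty)$ in absolute value. Hence

$$
1+\sum_{l\ge j}\|\beta_l\|_\infty\le(1+\Gamma\kappa)\Big(1+\sum_{l>j}\|\beta_l\|_\infty\Big).
$$

Apply this for $j=J,\dots,1$. ∎

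### 4.4 Application to the Gini Index

Let $V=L^1[0,U]$ with norm $\|S\|=U^{-1}\int|S|$. Let $\rho(z,v)$ be the record's final adjustment factor times the survival function of its income. For a reported income $y$, this survival function is $1\{u<y\}$. For a missing income, it comes from the imputation model.

Under fractional imputation (Kim, 2011), the record contributes its whole fitted distribution. The steps of Section 2.3, without trimming, then have smoothness 2 if the fitted survival function has uniformly bounded first and second derivatives in $v$. Imputing a single predicted income gives smoothness 1.

Let $\mu_0>0$ be public, and define

$$
T(S)=\frac{\mu_0}{2U}\sup\Big\{\int_0^U\big(2\chi(u)-\|\chi\|_2^2\big)S(u)\,du\ :\ 0\le\chi\le\frac1{\mu_0},\ \|\chi\|_2^2\le\frac1{\mu_0}\Big\}, \tag{14}
$$

where $\|\chi\|_2^2=\int_0^U\chi^2$.

**Corollary 4.6.** The function (14) is convex and 1-Lipschitz. Suppose the final weights are nonnegative and sum to one, and the processed mean income is at least $\mu_0$. Then $g=1-(2U/\mu_0)f(Z)$. Under the corresponding hypotheses, each conclusion of Theorem 4.4 therefore holds for $\tilde g=1-(2U/\mu_0)\tilde f$, with errors multiplied by $2U/\mu_0$.

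*Proof.* Since $|2\chi-\|\chi\|_2^2|\le2/\mu_0$, the function $T$ is a supremum of linear functionals of norm at most one.

For $S\ge0$ with $\mu=\int S>0$, the integral in (14) equals $\int(2\chi S-\mu\chi^2)$. Subject to $0\le\chi\le1/\mu_0$, the integrand is maximized pointwise by $\chi=\min\{S/\mu,1/\mu_0\}$. This choice is feasible, because $\int\chi^2\le\mu_0^{-1}\int\chi\le\mu_0^{-1}$.

If $S\le1$ and $\mu\ge\mu_0$, the maximizer is $S/\mu$. The supremum is then $\int S^2/\mu=1-g$, by (1). ∎

In the setting of part 1 of Theorem 4.4, $\tilde g$ is unbiased for $g$ and has a Laplace likelihood with a public scale. An analyst can use this likelihood directly in the Bayesian post-processing of Lan and Reiter (2025).

### 4.5 Choosing the Penalty

**Proposition 4.7.** If $Z$ satisfies (R1), then with probability at least $1-\alpha$ the output of Algorithm 2 satisfies

$$
|\tilde f-f(Z)|\le\min_{M\in\{1,2,4,\dots,2^{\ell-1}\}}\Big\{f(Z)-F_M(Z)+\frac{10\Delta_M\log(2\ell/\alpha)}{\epsilon}\Big\}.
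$$

*Proof.* With probability at least $1-\alpha/2$, the noise has magnitude at most $2\Delta_{\hat M}\log(2/\alpha)/\epsilon$. Since $F_{\hat M}\le f$, the error is then at most $f(Z)+q_{\hat M}$. With probability at least $1-\alpha/2$, we also have $q_{\hat M}\le\min_M\{q_M+8\Delta_M\log(2\ell/\alpha)/\epsilon\}$. Combine the two bounds. ∎

The function $F_M$ is nondecreasing in $M$. Rounding $M\ge1$ up to a power of two at most doubles $\Delta_M$. Thus, whenever its grid reaches the required penalty, Algorithm 2 attains each bound of Theorem 4.4 up to a factor $O(\log(2\ell/\alpha))$, with probability $1-\alpha$. It does not need to know $B$, $\Gamma$, $H$, or $s$.

### 4.6 Computation

**Proposition 4.8.** Fix $J$ and $\kappa$, and let $\bar d\le1$. Suppose the $e_j$, and $T$ applied to finite nonnegative combinations of values of $\rho$, can be evaluated to any precision in polynomial time. Then $F_M$ can be computed within $\zeta$ in time polynomial in the input length, $M$, and $1/\zeta$.

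*Proof.* Let $1/\eta$ be an integer. Restrict each $\pi_i$ to the grid of mesh $\eta$ in $[-1,1]^J$. Replace the second equation in (8) by

$$
0\le E_i[v_j^2]-a_{ij}^\top\Sigma_ja_{ij}\le\eta^2.
$$

Unbiased random rounding of each coordinate turns a feasible point of (9) into a feasible point of this program. Conversely, contracting each coordinate toward its mean restores (8). The contraction moves that coordinate by at most $\eta$ in root mean square, since the two standard deviations differ by at most $\eta$.

Either operation moves $v$ by at most $J\eta$ in expected $\ell_1$ distance. The two optimal values therefore differ by at most $n\bar d\kappa J\eta(1+3JM)$. Choose $\eta$ to make this at most $\zeta/2$.

The new program has $n(2/\eta+1)^J+O(\sum_jp_j^2)$ bounded variables, linear and semidefinite constraints, and a Lipschitz convex objective. Taking $m_j=0$, $\Sigma_j=I/2$, and suitable distributions of full support gives an explicit relative interior point. The ellipsoid method (Grötschel et al., 1988) solves the program within $\zeta/2$ in polynomial time. ∎

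A deterministic approximation within $\zeta$ has sensitivity at most $\Delta_M+2\zeta$. Using this value for the noise preserves pure DP, and the bias grows by at most $\zeta$.

## 5 Lower Bounds

The rates in Theorem 4.4 cannot be improved, even for the Gini index under a short pipeline. This pipeline calibrates to one control variable, trims, and rescales.

A record consists of a control value $a\in[-1,1]$, an income $y\in\{0,1\}$, and a trimming threshold $c\in[0,1]$. Its base weight is $1/n$. Take $U=1$ and $\mu_0=1/2$.

Stage 1 has covariate $a$, function $e_1=1+v_1/2$, and target 0. For $s\in[1,2]$, the trimmed factor is

$$
\tau(v_1)=1+\frac{v_1}{2}-\frac{(v_1-c)_+^s}{2s}.
$$

When $s=1$, this is hard trimming at $1+c/2$. Stage 2 has covariate 1, function $e_2=\tau(v_1)(1+v_2/2)$, and target 1. The contribution is $\rho(u)=e_2\,1\{u<y\}$, and $T$ is given by (14).

We have $1/2\le\tau\le3/2$ and $0\le\tau'\le1/2$. The pipeline has smoothness $s$ with an absolute constant $\kappa$. Condition (R2) always holds with $\Gamma=4$.

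**Theorem 5.1.** There is an absolute constant $c_0>0$ with the following property. Let $\epsilon\le1$, and let $n\ge192/\epsilon$ be even. Consider samples of size $n$ that satisfy (R1)–(R3) and have processed mean at least $1/2$. For the pipeline above, every $\epsilon$-DP mechanism has worst-case expected absolute error for $g$ of at least

1. $c_0(n\epsilon)^{-s/2}$, for any $s\in[1,2]$, with $B=1$;
2. $c_0(n\epsilon)^{-2/3}$, for $s=1$ and $B=1$, even among samples satisfying (R4) with $H=4$;
3. $c_0\min\{B/(n\epsilon),(n\epsilon)^{-1/2}\}$, for $s=2$ and any $B\ge1$.

*Proof.* Let $k=2\lceil1/(2\epsilon)\rceil$, so that $1\le k\epsilon\le3$ and $n\ge64k$. In the three parts respectively, set

$$
N_0=\frac n8,\qquad N_0=\frac{(kn^2)^{1/3}}{8},\qquad N_0=\min\Big\{4kB^2,\frac n8\Big\}.
$$

Let $N$ be the largest multiple of 4 not exceeding $N_0$. Then $2k\le N\le n/8$ and $N\ge N_0/2$. Put $h=\sqrt{k/N}$.

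**Two samples.** The sample $Z$ has five groups. There are $k$ records at each of $a=1$ and $a=-1$, and $N$ records at each of $a=h$ and $a=-h$. The rest have $a=0$. Unless stated otherwise, every record has $c=1$, and half of each group has $y=1$. Form $Z'$ by changing $a$ from $1$ to $-1$ in the first group.

In both samples $\sum a_i^2=4k$. Since $\lambda_1^*=-2\sum a_i/\sum a_i^2$, we get $\lambda_1^*=0$ in $Z$ and $\lambda_1^*=1$ in $Z'$.

Write $\tau_i$ and $\tau_i'$ for the values at the solution. In both samples,

$$
\frac{2n}3\le n-k-\frac{Nh}2\le\sum_i\tau_i\le\frac{3n}2 .
$$

Thus $1+\lambda_2^*/2=n/\sum\tau_i$ lies in $[2/3,3/2]$, and (R1) holds.

Let $q=\sum\tau_iy_i/\sum\tau_i$ be the processed mean. All the samples below have $q\ge1/2$. By (1), $g=1-q$. The maximizer in (14) is $\chi=1$, so $\psi(S)=\frac14\int S$ is a subgradient. Solving (6) gives

$$
\beta_2=\frac q4,\qquad
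\beta_1=\frac{1+\lambda_2^*/2}{8k}\sum_ia_i\tau_i'(y_i-q). \tag{15}
$$

We will also use the bound $\sum_i|a_i|\tau_i'\le k+Nh$.

**Parts 1 and 2.** Let $u_s$ be the power mean of order $s-1$ of $1/4$ and $3/4$, which is their geometric mean when $s=1$. Define

$$
\nu_s=\tfrac12\{(1/4)^s+(3/4)^s\}-u_s^s .
$$

Power means of two distinct positive numbers are continuous and strictly increasing in their order. Hence $\nu_s$ is bounded below by a positive constant on $[1,2]$.

In the group with $a=h$, give the records with $y=1$ the threshold $h(1-u_s)$. Among its records with $y=0$, give half the threshold $h/4$ and half the threshold $3h/4$. Then $q=1/2$ in $Z$, while in $Z'$,

$$
q-\frac12=\frac{N\nu_sh^s}{8s\sum_i\tau_i}\in\Big[\frac{\nu_sNh^s}{24n},\ h\Big]. \tag{16}
$$

Within every group and in both samples, the average of $\tau_i'$ is the same for $y=0$ as for $y=1$. For the group with $a=h$ in $Z'$, this follows from the definition of $u_s$ when $s>1$. When $s=1$, all derivatives in that group vanish. In every other case, $\tau_i'=1/2$.

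It follows that $\sum a_i\tau_i'(y_i-1/2)=0$. By (15) and (16),

$$
|\beta_1|\le\frac{3h(k+Nh)}{16k}\le\frac38,
$$

so (R3) holds with $B=1$.

By (16), the two Gini indices differ by at least a constant times $(N/n)(k/N)^{s/2}$. In part 1 this is of order $(k/n)^{s/2}$. In part 2 it is of order $(k/n)^{2/3}$.

For (R4) in part 2, only the group with $a=h$ has kinks. In both samples, its predictors are at distance at least $h/4$ from them. The group has weight $N/n\le h$, because $N^3\le kn^2$. Hence (R4) holds with $H=4$.

**Part 3.** Keep all thresholds at 1. Give income 1 to the whole group with $a=h$ and income 0 to the whole group with $a=-h$. Then $q=1/2$ in $Z$, while in $Z'$,

$$
q-\frac12=\frac{Nh}{2\sum_i\tau_i}\ge\frac{\sqrt{kN}}{3n}.
$$

This is of order $\min\{Bk/n,\sqrt{k/n}\}$. By (15), both samples satisfy

$$
|\beta_1|\le\frac{3(k+Nh)}{16k}\le\frac38\sqrt{N/k}\le B.
$$

**Conclusion.** In each part, $Z$ and $Z'$ differ in $k$ records. The probability of any output event therefore differs between them by a factor of at most $e^{k\epsilon}\le e^3$.

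Let $G$ be the difference between their Gini indices. The open intervals of radius $G/2$ around the two indices are disjoint. On one of the samples, the error is therefore at least $G/2$ with probability at least $1/(1+e^3)$. Since $k\ge1/\epsilon$, all three bounds follow. ∎

Part 3 matches parts 1 and 4 of Theorem 4.4. For smooth pipelines, the dependence on $B$ is therefore optimal as well.

## 6 Discussion

For smooth pipelines, conditions on the observed sample alone allow an agency to release its usual estimate with Laplace noise of order $1/(n\epsilon)$. The fitted weights and imputation models are never released, and no privacy budget is spent on them.

Lan and Reiter (2025) suggest that downweighting extreme values could reduce sensitivity. Our results show that the way weights are reduced matters. With the other constants held fixed, a hard cap can raise the optimal error from $(n\epsilon)^{-1}$ to $(n\epsilon)^{-1/2}$. A cap with a Lipschitz derivative preserves the faster rate. This is a worst-case comparison, and our example uses a highly skewed control variable. Hard trimming may cost less in better-conditioned designs.

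The results have several limitations. Base weights are treated as attributes of records, while targets and category lists are public. The model does not cover data-dependent collapsing of cells or nearest-neighbor donor selection. When the sample conditions fail or the penalty is too small, the release remains private but can be biased. Our bound on the required penalty and our running time are both exponential in the number of stages. We have not run numerical experiments. Finding the penalties needed for production surveys, and solving (9) at that scale, are natural next steps.
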